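# Lower Bounds for Queue-Based Laplacian Solvers and Extrapolation Algorithms that Nearly Match Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Gillani and Bagchi solve one-sink Laplacian systems by sending random-walk packets through unit-rate queues and counting how often each queue is busy. We ask how many rounds this approach needs when counting is replaced by the best possible estimator. We consider solvers that learn about distant edge weights only from the motion of packets, and that estimate the effective resistance $R$ between the source $u$ and the sink to small relative error $\epsilon$.

On every weighted graph in which a constant fraction of $R$ lies beyond the neighbors of $u$, a solver that also handles a slight reweighting of the graph needs $\Omega(d_uR/\epsilon^2)$ rounds. This contradicts the running time stated for their solver. If the sink has hitting time at most $H$ and the critical data rate is at least $1/\Gamma$, the worst-case number of rounds for fixed $\epsilon$ is $\Theta(H/\log(2+H/\Gamma))$. For varying $\epsilon$ we determine it up to a factor $O(\log \epsilon^{-1})$. On nearly regular weighted expanders, where the hitting time is $\Theta(n)$, a source that sees only unlabeled packets on its own edges needs $\Theta(n^{3/4})$ rounds in the worst case for fixed $\epsilon$. Our algorithms keep the original forwarding rule and assume that the parameters of the graph class are known.

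## 1 Introduction

Laplacian systems underlie the computation of voltages, effective resistances and flows, and a single machine can solve them in nearly linear time [21]. In a network of weak devices, however, even numerical message passing may be too much to ask. Gillani and Bagchi [12] proposed a solver for such networks that only counts. In their *Data Collection process*, sources generate packets, each non-empty queue forwards one packet per round to a random neighbor, and a sink removes the packets that reach it. The fraction of time for which a queue is busy gives one coordinate of the solution.

The number of rounds stated in [12] is
$$O\Big(\big(t_{\rm hit}\log\epsilon^{-1}+\kappa^{-2}\epsilon^{-2}\log n\big)\log\frac{d_{\max}}{\lambda_2^L}\Big),\tag{1}$$
where $t_{\rm hit}$ is the worst-case hitting time, $\lambda_2^L$ is the algebraic connectivity and $\kappa$ is the smallest occupancy to be estimated. The first term pays for approaching stationarity and the second for sampling.

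We show that neither term describes the true cost of the approach. Sampling is more expensive than (1) allows, whatever estimator is used. Waiting for stationarity, on the other hand, is unnecessary. Extrapolation saves a logarithmic factor in general and a factor $n^{1/4}$ on expanders, and in both settings nothing more can be saved. Table 1 summarizes the results.

| Graphs | Error | Stated in [12], constant $\kappa$ | Lower bound | Upper bound |
|---|---|---|---|---|
| Paths with weights in $[1,4]$ | $1/n$ | $\widetilde O(n^2)$ | $\Omega(n^3)$ | $O(n^3)$ |
| Hitting time $\le H$, critical rate $\ge1/\Gamma$ | fixed | $\widetilde O(t_{\rm hit})$ | $\Omega\big(\frac{H}{\log(2+H/\Gamma)}\big)$ | $O\big(\frac{H}{\log(2+H/\Gamma)}\big)$ |
| Nearly regular expanders | fixed | $\widetilde O(n)$ | $\Omega(n^{3/4})$ | $O(n^{3/4})$ |

*Table 1: Worst-case rounds for effective resistance. The first two lower bounds hold for global solvers and the third for local solvers (Definition 1).*

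### 1.1 Our Approach

Each lower bound compares two networks that have different resistances but look alike to the solver. The exponent $3/4$ arises as follows. After $T\ll n$ rounds on an expander, the source has sent about $T$ packets and about $T^2/n$ of them have come back after mixing. The sink has removed only a fraction $T/n$ of the packets. Its effect on the returns is therefore about $T^3/n^2$, and this exceeds the noise $T/\sqrt n$ only when $T\gtrsim n^{3/4}$.

The main difficulty is that packets delay one another. In the lower bound we must show that these delays leak no useful information. In the upper bounds we must show that they do not spoil an extrapolation, which magnifies every error. We handle the first problem by driving both networks with the same observations. We handle the second by placing the process between independent random walks and a processor-sharing network.

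### 1.2 Our Model

Let $G=(V,E,w)$ be a connected graph on $n$ nodes with positive weights, no loops, weighted degrees $d_v$ and Laplacian $L$. The random walk has transition matrix $P(z,v)=w_{zv}/d_z$. Let $s$ be the sink, let $\tilde P$ be the restriction of $P$ to $V\setminus\{s\}$, and put $g=\sum_{k\ge0}\tilde P^k$. The worst-case hitting time of the sink is $h=\max_z\sum_vg(z,v)\le t_{\rm hit}$.

After scaling, a *one-sink system* is $Lx=J-e_s$, where $J$ is a probability vector on $V\setminus\{s\}$. Its solution with $x_s=0$ is
$$x_v=y_v/d_v,\qquad y_v=\sum_uJ_u\,g(u,v).$$
In a *resistance instance* there is a single source $u$, and the goal is to find $x_u$, which is the effective resistance $R=R_{u,s}$.

The queues start empty. In each round, every node $u$ first generates a packet with probability $\beta J_u$. Then every non-empty queue sends one packet to a neighbor drawn from $P$, where it becomes available in the next round. We write $N_v(t)$ for the number of packets sent by $v$ in the first $t$ rounds. The critical data rate is $\beta^*=1/\max_vy_v$. Below this rate the process is stable and $v$ is busy a fraction $\beta y_v$ of the time [12, 13]. We count rounds, omitting the charge of $d_{\max}$ per round made in [12].

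**Definition 1 (Queue-based solvers).** We distinguish three increasingly powerful types of solver. The last two are defined for resistance instances.

- A *counting solver* runs the process above and may stop generation after a fixed round $T_0$. Node $v$ computes an estimate $\hat y_v$ from its counter $N_v(\cdot)$ and returns $\hat y_v/d_v$.
- In a *local solver*, all nodes other than $u$ forward packets as above, and packets are indistinguishable. The source sees the traffic on its own edges and may generate, hold or discard packets adaptively.
- A *global solver* sees the trajectory of every packet. It adaptively decides when packets are generated at $u$, which packets are sent and which are discarded.

In all cases a node sends at most one packet per round, and the destination is a fresh random-walk step. The solver may be tailored to a family of instances, but it is told only the node set and the weights at its own node. It is *$\epsilon$-accurate* on a family of resistance instances if, on each of them, it returns $\hat R$ with $|\hat R-R|\le\epsilon R$ with probability at least $2/3$.

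The algorithm DRW-LSolve of [12] is a global solver, since its restarts and its output are determined by the history of the queues and by $d_u$. Algorithms whose messages describe edge weights are outside this model, and our lower bounds do not apply to them.

### 1.3 Our Results

Our first bound applies to each graph separately.

**Theorem 1 (Cost of Sampling).** *Given a resistance instance, let $B\subseteq V\setminus\{s\}$ contain $u$ and all its neighbors. Let $R_B$ be the effective resistance between the set $B$ and $s$, and put $\sigma=R_B/R$. For $0<\epsilon\le\sigma/16$ there are weights $w'$, with $w\le w'\le(1+16\epsilon/\sigma)^2w$ and $w'=w$ inside $B$, such that every global solver that is $\epsilon$-accurate for both $w$ and $w'$ needs at least*
$$\frac{\sigma^3}{2304}\cdot\frac{d_uR}{\epsilon^2}$$
*rounds.*

Take a unit-weight path with $u$ and $s$ at its ends, let $B$ be its first two nodes, and let $\epsilon=1/n$. Theorem 1 gives $\Omega(n^3)$ rounds, while Theorems 1 and 2 of [12] give $O(n^2\log^2n)$ for both weightings. Those bounds therefore do not hold for DRW-LSolve. The proof in [12] applies Azuma's inequality to centered sums of occupancy indicators. These sums are not martingales, because one packet can return to a node many times.

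Next, let $\mathcal F(H,\Gamma)$ be the family of resistance instances with $h\le H$ and $1/\beta^*\le\Gamma$. Note that $1/\beta^*\le h$ always holds.

**Theorem 2 (General Graphs).** *Let $H\ge\Gamma\ge10$ and $0<\epsilon\le10^{-3}$.*

*(a) Every global solver that is $\epsilon$-accurate on $\mathcal F(H,\Gamma)$ needs*
$$\Omega\Big(\frac{\Gamma}{\epsilon^2}+\frac{H\ln^2(1/\epsilon)}{\ln(H/(\Gamma\epsilon))}\Big)\ \text{rounds.}$$

*(b) Some counting solver is $\epsilon$-accurate on $\mathcal F(H,\Gamma)$ and uses*
$$O\Big(\frac{\Gamma}{\epsilon^2}+\frac{H\ln^2(1/\epsilon)}{\ln(2+\epsilon^2H/\Gamma)}\Big)\ \text{rounds.}$$

The two bounds are always within a factor $O(\log\epsilon^{-1})$. They agree up to an absolute constant when $H/\Gamma\le\epsilon^{-1}$ or $H/\Gamma\ge\epsilon^{-3}$. So in the worst case, seeing and scheduling every packet is hardly more useful than keeping one counter.

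Finally, we call $G$ an *$(A,\gamma)$-expander* if $d_{\max}\le Ad_{\min}$ and all eigenvalues of $P$ except the largest have modulus at most $1-\gamma$. For fixed $A$ and $\gamma$, these graphs have $h=\Theta(n)$ for every choice of sink.

**Theorem 3 (Expanders).**

*(a) For all $A\ge1$ and $\gamma\in(0,1)$ there is a constant $C$ such that the following holds for $Cn^{-1/3}\le\epsilon\le1$. A counting solver that knows $n,A,\gamma$ and uses $O((n/\epsilon)^{3/4})$ rounds achieves $\mathrm E|\hat y_v-y_v|\le\epsilon/3$ at every node $v\ne s$, for every one-sink system on an $(A,\gamma)$-expander. In particular it is $\epsilon$-accurate on resistance instances, where $y_u\ge1$.*

*(b) For large $n$ and $n^{-1/2}\le\epsilon\le1/12$, every local solver that is $\epsilon$-accurate on $n$-node $(2,1/6)$-expanders needs $\Omega(n^{3/4}\epsilon^{-1/2})$ rounds.*

### 1.4 Paper Organization

Section 2 discusses earlier work. Section 3 compares the Data Collection process with independent random walks. Sections 4, 5 and 6 prove Theorems 1, 2 and 3 respectively, and Section 7 lists the remaining gaps.

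## 2 Related Work

The Data Collection process and its use as a solver are due to Gillani, Bagchi and Vyavahare [13] and Gillani and Bagchi [12]. Becchetti et al. [5] estimate electrical flows with tokens that do not queue. Apers and Piddock [3] estimate $d_uR$ from sequential random walks and count the total number of steps. We are not aware of an earlier lower bound for arbitrary estimators based on the queueing process.

For unrestricted CONGEST algorithms, Forster et al. [11] give an almost optimal Laplacian solver and a lower bound of $\widetilde\Omega(\sqrt n+D)$ rounds, where $D$ is the diameter. Anagnostides et al. [2] refine these results for individual topologies. Query lower bounds for effective resistance are proved by Cai et al. [8] and by Cui et al. [9], whose results include an $\Omega(\epsilon^{-2})$ bound for relative error. In those models the algorithm can read or communicate the graph, so the results are incomparable with ours.

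Closest in spirit to our local model is the work of Benjamini et al. [7], who infer spectral information from the returns of one random walk to one node. Ben-Hamou et al. [6] estimate graph parameters from walks that reveal more information. Neither setting has a sink or interacting walks.

Several of our tools are classical. Comparing unit-service queues with processor sharing is an idea of Stamoulis and Tsitsiklis [19] and Harchol-Balter and Wolfe [14]. We combine it with the instruction stacks of Diaconis and Fulton [10] to control individual counters at finite times. The gain of a logarithm by polynomial extrapolation is familiar from the estimation of unseen species [18, 20]. Our estimator for expanders is a truncated form of Aitken's method [1]. The reweighting in Theorem 1 is a Doob transform, and all our lower bounds use Le Cam's two-point method.

## 3 The Data Collection Process and Independent Walks

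We use standard facts about electrical networks [17]. In particular, $g(z,v)/d_v$ is the potential at $v$ when a unit current enters at $z$ and $s$ is grounded. Hence $g(v,v)=d_vR_{v,s}$ and $g(z,v)\le g(v,v)$.

Let $(X_k)$ be the random walk started from $J$ and killed at $s$, and put $p_k(v)=\Pr[X_k=v]$. Then $y_v=\sum_kp_k(v)$. Throughout this section, packets are generated in rounds $1,\dots,T_0$.

### 3.1 The Free Process

In the *free process*, packets are generated as before but every packet moves in every round. Let $F_v(t)$ be the number of packets that $v$ sends in its first $t$ rounds.

**Lemma 1.** *For $t'\le t$ we have $\mathrm{Var}[F_v(t)-F_v(t')]\le2g(v,v)\,\mathrm E[F_v(t)-F_v(t')]$.*

*Proof of Lemma 1.* The difference is a sum of independent terms $Z$, one for each source and generation round. Each $Z$ counts the visits of at most one walk to $v$ during an interval. Now $Z^2$ is at most twice the number of pairs $k\le k'$ of counted visits. The Markov property at time $k$ gives $\mathrm E Z^2\le2g(v,v)\,\mathrm EZ$. ∎

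### 3.2 The Cost of Congestion

**Lemma 2.** *The two processes can be coupled so that $N_v(t)\le F_v(t)$ for all $v$ and $t$. Fix $t$, put $\rho_z=2\beta\sum_{k<t}p_k(z)$, and suppose that $\rho_z\le1/2$ for all $z$. Then for every integer $m\ge1$,*
$$\mathrm E[F_v(t)-N_v(t)]\le2\beta\sum_{k<t}\mathrm E\Big[\mathbf 1_{\{X_k=v\}}\Big(\big(m(k+1)-\max\{k,t-T_0\}\big)^++2\sum_{i\le k}\rho_{X_i}^m\Big)\Big].$$

The proof uses the following product-form theorem.

**Theorem 4 (Kelly [16, Chapter 3], Barbour [4]).** *Consider an open network with finitely many customer types, each with an independent Poisson arrival stream and a fixed finite route. Every visit needs one unit of work, and each node divides a unit service rate equally among the customers present. A class is a type together with a position on its route. Suppose that the total arrival rate $\rho_z$ of the classes at each node $z$ is less than $1$. Then the network has a stationary version in which the number $Q$ of customers at $z$ satisfies $\Pr[Q=q]=(1-\rho_z)\rho_z^q$. Given $Q$, each of these customers belongs to a given class with probability proportional to the arrival rate of that class.*

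*Proof of Lemma 2.* Give each node $z$ an independent stack $\omega_z(1),\omega_z(2),\dots$ of independent samples from $P(z,\cdot)$. In both processes, send the $i$th packet leaving $z$ to $\omega_z(i)$. Let $I_v(r)$ be the number of packets generated at $v$ by round $r$. For a vector $M$ put $\Phi_v(M)=\sum_z|\{i\le M_z:\omega_z(i)=v\}|$, which is increasing in $M$. Then
$$F_v(r)=I_v(r)+\Phi_v(F(r-1)),\qquad N_v(r)=\min\{N_v(r-1)+1,\ I_v(r)+\Phi_v(N(r-1))\}.$$
Induction gives $N\le F$.

**A slower network.** Take the stationary network of Theorem 4 in which customers arrive at $u$ at rate $2\beta J_u$ and follow random walks. A customer leaves when it reaches $s$ or completes $t$ services. The loads of this network are the numbers $\rho_z$.

For each $r\le T_0$ and each $u$, mark the first arrival at $u$ in $(r-1,r]$, if there is one, with probability $\beta J_u/(1-e^{-2\beta J_u})$. This is at most $1$ because $\beta J_u\le1/4$. Identify the marked customers with the generated packets, and route them using the stacks. Route all other customers independently. Service does not depend on future routing choices, so this does not change the law of the network. Let $N_v^{\rm ps}(\tau)$ count the services completed at $v$ by marked customers up to time $\tau$.

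**Claim 1.** *$N_v^{\rm ps}(r')\le N_v(r')$ for all integers $r'\ge0$.*

Unrolling the recursion shows that $N_v(r')$ is the minimum of $r'$ and the quantities
$$I_v(r)+\Phi_v(N(r-1))+r'-r,\qquad1\le r\le r'.$$
Clearly $N_v^{\rm ps}(r')\le r'$. At most $I_v(r)+\Phi_v(N^{\rm ps}(r-1))$ marked customers arrive at $v$ by time $r-1$. Those that arrive later can receive strictly less than $r'-r+1$ units of work by time $r'$, so at most $r'-r$ of them finish. The claim follows by induction on $r'$.

**Counting late services.** It remains to bound $\mathrm EF_v(t)-\mathrm EN_v^{\rm ps}(t)$, and for this we may assign routes on arrival. Consider a marked customer that arrives at time $\tau\in(r-1,r]$, follows the route $(X_k)$ and has sojourn times $\sigma_0,\sigma_1,\dots$. Put $W_k=\sigma_0+\dots+\sigma_k$.

In the free process its departure from $X_k$ is counted if $r+k\le t$. In the slower network it is counted if $\tau+W_k\le t$. So a departure can be lost only if $t-W_k<\tau\le\min\{T_0,t-k\}$. Summing over all customers, marked or not, and using stationarity (Campbell's formula), we get
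$$\mathrm E[F_v(t)-N_v(t)]\le2\beta\sum_{k<t}\mathrm E^0\big[\mathbf 1_{\{X_k=v\}}(W_k-\max\{k,t-T_0\})^+\big],$$
where $\mathrm E^0$ refers to a typical arriving customer.

We have $W_k\le m(k+1)+\sum_{i\le k}(\sigma_i-m)^+$. Fix a route and a position $i$ on it, at node $z$. The customer is served at rate $1/Q$ and needs one unit of work, so $\sigma_i-m$ is the integral of $1-m/Q$ over its sojourn. If this class has arrival rate $\alpha$, then Little's law in its general form [15] and Theorem 4 give
$$\mathrm E^0[(\sigma_i-m)^+\mid\text{route}]\le\frac1\alpha\,\mathrm E\Big[\frac{\alpha Q}{\rho_z}\Big(1-\frac mQ\Big)^+\Big]=\frac{\mathrm E(Q-m)^+}{\rho_z}=\frac{\rho_z^m}{1-\rho_z}\le2\rho_z^m.$$
Substituting this proves the lemma. ∎

## 4 A Lower Bound on Every Graph

All three lower bounds use the following observation.

**Lemma 3.** *Suppose two instances have the same nodes and the same weights at $u$, and one resistance is at most $1-2\epsilon$ times the other. If a solver is $\epsilon$-accurate on both, then the two laws of what it sees have total variation distance at least $1/3$ and Kullback–Leibler divergence at least $2/9$.*

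*Proof of Lemma 3.* The two intervals of acceptable answers are disjoint, which gives the first bound. The second follows from Pinsker's inequality. ∎

*Proof of Theorem 1.* Let $\varphi$ be $0$ on $B$, $1$ at $s$ and harmonic elsewhere. Its energy is $\sum_{\{z,v\}\in E}w_{zv}(\varphi_z-\varphi_v)^2=1/R_B$. Put
$$\delta=16\epsilon/\sigma\le1,\qquad f=1+\delta\varphi,\qquad w'_{zv}=w_{zv}f_zf_v.$$

**The resistance drops.** Let $i$ be the unit current from $u$ to $s$ under $w$. For an edge $e=(z,v)$ let $m_e=\max\{\varphi_z,\varphi_v\}\le1$. Conservation of current and the Cauchy–Schwarz inequality give
$$1=\sum_{e=(z,v)}i_e(\varphi_v^2-\varphi_z^2)\le2\sum_e|i_e|\,m_e\,|\varphi_v-\varphi_z|\le2\Big(\frac1{R_B}\sum_e\frac{i_e^2m_e}{w_e}\Big)^{1/2}.$$
Also $1/w'_e\le(1-\delta m_e/2)/w_e$. By Thomson's principle, the new resistance satisfies
$$R'\le\sum_ei_e^2/w_e'\le R-\delta R_B/8=(1-2\epsilon)R.$$

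**The trajectories change little.** The new transition probabilities are $P'(z,v)=P(z,v)f_v/(Pf)_z$. Using $\ln x\le x-1$ and $f\ge1$,
$$\mathrm{KL}(P(z,\cdot)\,\|\,P'(z,\cdot))\le(Pf)_z\,(P(1/f))_z-1=\frac12\sum_{v,v'}P(z,v)P(z,v')\frac{(f_v-f_{v'})^2}{f_vf_{v'}}\le\delta^2\sum_vP(z,v)(\varphi_v-\varphi_z)^2.$$

Suppose the solver runs for $T$ rounds. The source sends at most $T$ packets, and each transmission begins a random-walk excursion from $u$, which we may sample in advance. Every transmission in the network belongs to one of these excursions. A complete excursion visits $z$ on average $d_z/d_u$ times. Hence $\mathrm EN_z(T)\le Td_z/d_u$.

The solver's decisions are the same function of the past in both instances. By the chain rule, the divergence between the two complete histories is at most
$$\sum_z\frac{Td_z}{d_u}\,\delta^2\sum_vP(z,v)(\varphi_v-\varphi_z)^2=\frac{2\delta^2T}{d_uR_B}.$$
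Lemma 3 gives $T\ge d_uR_B/(9\delta^2)$, which is the stated bound. ∎

## 5 General Graphs

### 5.1 The Lower Bound

*Proof of Theorem 2(a).* For the first term, take the path $u,a,s$ with $w_{ua}=\Gamma/4$ and $w_{as}=1$, and let $B=\{u,a\}$. Here $d_uR=1/\beta^*=\Gamma/4+1$, $h=\Gamma/2+2$ and $\sigma\ge1/2$. The reweighting only increases $w_{as}$, so both instances lie in $\mathcal F(H,\Gamma)$. Theorem 1 gives $\Omega(\Gamma/\epsilon^2)$.

For the second term, put
$$\Lambda=\ln\frac H{\Gamma\epsilon},\qquad\xi=\lceil5\Lambda\rceil,\qquad j=\Big\lfloor\frac12\ln\frac1{48\epsilon}\Big\rfloor,\qquad r=j\xi.$$
Then $\Lambda>6$, $1\le j\le\Lambda/2$ and $j=\Theta(\ln(1/\epsilon))$. If $H<9\xi^2$, then $H=O(\ln^2(1/\epsilon))$ and the first term already dominates. So assume $H\ge9\xi^2$.

**The instances.** The graph has layers $V_0,\dots,V_r$ of $W=\lceil H/(\xi\Gamma)\rceil+1$ nodes each. We spread the following total weights evenly over the corresponding pairs of nodes:

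- weight $1$ between $u$ and $V_0$;
- weight $\xi$ between consecutive layers;
- weight $1/\xi$ between each layer and $s$;
- inside each layer, the weight that brings the sum of its degrees to $H/(3\xi)$.

The second instance has an additional total weight $1$ between $V_r$ and $s$.

Under a unit current in the first instance, all nodes of $V_i$ have the same potential $\phi_i$. Kirchhoff's equations show that $\phi_i$ is proportional to $\cosh(\theta(r+\frac12-i))$, where $2\cosh\theta=2+\xi^{-2}$. Since $\theta\le1/\xi$, we have $\phi_i\ge\phi_0e^{-i/\xi}$.

The current into $s$ is $\sum_i\phi_i/\xi=1$, so $\phi_0\le e$. The test function $(1-i/\xi)^+$ has energy at most $2$, so $\phi_0\ge1/2$. Thus $R=1+\phi_0\le4$. By reflection, the resistance between $V_r$ and $s$ is also $\phi_0$. The rank-one update formula for the added conductance gives
$$R-R'=\frac{\phi_r^2}{1+\phi_0}\ge\frac{e^{-2j}}6\ge8\epsilon\ge2\epsilon R.$$

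Both instances lie in $\mathcal F(H,\Gamma)$. Indeed, every step from a layer ends at $s$ with probability at least $3/H$, and every step from $u$ ends in a layer, so $h\le2H/3+1$. Also $g(u,u)\le4$, and a node $v$ in a layer has $g(u,v)\le e\,d_v\le e(H/(3\xi)+1)/W\le\Gamma$.

**No packet reaches the last layer.** Let $T\le Hj^2/(150\Lambda)$. A packet in a layer moves to a given adjacent layer with probability $p=3\xi^2/H$. The expected number of transmissions from $V_0$ to $V_1$ is therefore at most $TWp\le W\Lambda^3\le e^{3\Lambda}$.

After such a transmission, let $Y_k$ be the layer of the packet after $k$ further steps, frozen when the packet reaches $V_0$, $V_r$ or $s$. Take $\vartheta=5\Lambda/r\le1$. Since $\cosh\vartheta-1\le\vartheta^2$, the process $\exp(\vartheta Y_k-2p\vartheta^2k)$ is a supermartingale. So $Y$ reaches $r$ within $T$ steps with probability at most
$$\exp(-\vartheta(r-1)+2p\vartheta^2T)\le e^{1-4\Lambda}.$$
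Hence some packet enters $V_r$ within $T$ rounds with probability at most $e^{1-\Lambda}<1/3$. Until this happens, the two instances can be coupled to behave identically. Lemma 3 completes the proof. ∎

*Remark.* For fixed $\epsilon$, these graphs have total weight $O(H)$. All their effective resistances are $O(1)$, as one sees by spreading a unit flow over a layer and sending it along the layers. So $t_{\rm hit}=O(H)$, and the bound for fixed $\epsilon$ also holds with $t_{\rm hit}$ in place of $h$.

### 5.2 The Algorithms

We use one of two procedures, depending on the required accuracy. The first lets the network empty before reading the counters.

> **Algorithm Drain$(\rho,T_0)$**
> 1. Generate packets at rate $\beta=\rho/(2\Gamma)$ for $T_0$ rounds.
> 2. Continue forwarding for $T_0$ more rounds.
> 3. Node $v$ sets $\hat y_v=N_v(2T_0)/(\beta T_0)$.

The second stops early. Let $\mathrm{Ch}_j$ be the Chebyshev polynomial of degree $j$, and define
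$$q(z)=\sum_{i=0}^jq_iz^i=\frac{\mathrm{Ch}_j(2e^{\ell/H}z-1)}{\mathrm{Ch}_j(2e^{\ell/H}-1)}.$$

> **Algorithm Extrapolate$(j,\ell)$**
> 1. Set $T=(j+1)\ell$ and $\rho=(\Gamma/T)^{1/3}$.
> 2. Run the process for $T$ rounds at rate $\beta=\rho/(2\Gamma)$.
> 3. The source sets $\hat y_u=\frac1{\beta\ell}\sum_{i=0}^jq_i\big(N_u((i+1)\ell)-N_u(i\ell)\big)$.

### 5.3 Overall Analysis

In both procedures the loads of Lemma 2 satisfy $\rho_z\le2\beta y_z\le\rho$. We will need two lemmas.

**Lemma 4.** *Consider any one-sink system with $1/\beta^*\le\Gamma$. Let $\rho\le1/2$, and let $m,K$ be positive integers with $mK\le T_0$. Then Drain$(\rho,T_0)$ satisfies*
$$\mathrm E|\hat y_v-y_v|\le\sqrt{\frac{2g(v,v)y_v}{\beta T_0}}+5m\sum_{k\ge K}p_k(v)+8\rho^my_v.$$

**Lemma 5.** *Let $\Lambda_1=\ln(20/\epsilon)$ and $j=\lfloor\ln(H/\Gamma)/20\rfloor$, and suppose that $j\ge2\Lambda_1$. Let $\ell$ be the least even integer that is at least $H\Lambda_1^2/j^2$. Then Extrapolate$(j,\ell)$ satisfies $\mathrm E|\hat y_u-y_u|\le\epsilon y_u/5$ on $\mathcal F(H,\Gamma)$.*

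We also use a spectral representation. The matrix $\tilde P$ is reversible, and its spectral radius is at most $1-1/H$ because $\|g\|_\infty\le H$. So for a resistance instance there is a positive measure $\nu$ of total mass $y_u=g(u,u)$, supported on $|\lambda|\le e^{-1/H}$, such that
$$\sum_{k\ge K}p_k(u)=\int\lambda^K\,d\nu(\lambda)\qquad\text{for all }K\ge0.\tag{2}$$

*Proof of Theorem 2(b).* Suppose first that $j\ge2\Lambda_1$. Lemma 5 and Markov's inequality show that Extrapolate is $\epsilon$-accurate. It uses $O(H\Lambda_1^2/j)$ rounds, which is within the stated bound.

Otherwise $\ln(H/\Gamma)=O(\ln(1/\epsilon))$. Put $S=\Gamma/\epsilon^2$ and run Drain with
$$\rho=\min\Big\{\frac12,\frac SH\Big\},\quad m=\Big\lceil\frac{\ln(100/\epsilon)}{\ln(1/\rho)}\Big\rceil,\quad K=\Big\lceil H\ln\frac{50m}\epsilon\Big\rceil,\quad T_0=\max\Big\{mK,\Big\lceil\frac{400S}\rho\Big\rceil\Big\}.$$
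By (2), each of the three terms in Lemma 4 is at most $\epsilon y_u/10$, so the solver is $\epsilon$-accurate. We have $S/\rho\le2S+H$ and $\ln(1/\rho)\ge\frac12\ln(2+H/S)$. Hence
$$T_0=O\Big(S+H\ln(1/\epsilon)+\frac{H\ln^2(1/\epsilon)}{\ln(2+H/S)}\Big).$$
In this case $\ln(2+H/S)=O(\ln(1/\epsilon))$, so the last term absorbs the middle one. ∎

### 5.4 Analyzing Drain and Extrapolate

*Proof of Lemma 4.* Write $\chi=\sum_{k\ge K}p_k(v)$ and $t=2T_0$. In the free process every packet has time for at least $K$ steps, so
$$\beta T_0(y_v-\chi)\le\mathrm EF_v(t)\le\beta T_0y_v.$$
By Lemma 1, the standard deviation of $F_v(t)$ is at most $\sqrt{2g(v,v)\beta T_0y_v}$. In Lemma 2, the positive part vanishes for $k<K$ and is at most $mt$ otherwise. Therefore
$$\mathrm E[F_v(t)-N_v(t)]\le2\beta(mt\chi+2t\rho^my_v).$$
Adding the three errors and dividing by $\beta T_0$ proves the lemma. ∎

*Remark.* Lemma 4 also supplies a replacement for (1) for general one-sink systems, when $\beta^*$ and $H\ge h$ are known. Take $\Gamma=1/\beta^*\ge1/n$ and $\rho=1/2$. Markov's inequality gives $\chi\le g(v,v)2^{-\lfloor K/\lceil2H\rceil\rfloor}$, and $g(v,v)\le H$. So a node with $\beta^*y_v\ge\kappa$ obtains relative error $\epsilon\le1/2$ with probability $2/3$ once $T_0$ is a sufficiently large multiple of
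$$\frac{d_vR_{v,s}}{\kappa\epsilon^2}+H\log\frac1\epsilon\,\log\frac{nH}{\kappa\epsilon}.$$

*Proof of Lemma 5.* The hypotheses give $\ell\le H$, $T\ge H/j$ and $\rho\le j^{1/3}e^{-20j/3}\le1/2$.

**The polynomial.** We have $q(1)=1$. Since $\mathrm{Ch}_j(1+x)\ge\frac12(1+\sqrt{2x})^j$ for $x\ge0$, the denominator of $q$ is at least
$$\tfrac12\big(1+2\sqrt{\ell/H}\big)^j\ge\tfrac12e^{j\sqrt{\ell/H}}\ge10/\epsilon.$$
So $|q|\le\epsilon/10$ on $[0,e^{-\ell/H}]$. The roots of $q$ are positive, so its coefficients alternate in sign and
$$\sum_i|q_i|=|q(-1)|\le(2+4e)^j\le13^j.$$

**Bias.** By (2), $\mathrm E[F_u(t)-F_u(t-1)]=\beta\int(1-\lambda^t)\,d\nu$. Replacing $N_u$ by $\mathrm EF_u$ in the estimator therefore gives
$$y_u-\int q(\lambda^\ell)\,\frac{\lambda+\dots+\lambda^\ell}\ell\,d\nu(\lambda).$$
As $\ell$ is even, $\lambda^\ell\in[0,e^{-\ell/H}]$. The integral has modulus at most $\epsilon y_u/10$.

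**Noise and congestion.** For $t\le T$, Lemma 1 and Lemma 2 with $m=1$ give
$$\mathrm E|N_u(t)-\mathrm EF_u(t)|\le y_u\sqrt{2\beta T}+2\beta y_u(1+2\rho T)\le8\rho\beta Ty_u.$$
Here we used $\sqrt{2/(\beta T)}=2\rho$ and $1/T\le\rho$. The resulting expected error in $\hat y_u$ is at most $16(j+1)13^j\rho\,y_u\le e^{-j}y_u\le\epsilon y_u/10$. ∎

## 6 Expanders

### 6.1 The Algorithm

On an expander, the killed walk has only one slowly decaying mode. After generation stops, the expected counts in consecutive windows of the free process form a nearly geometric sequence. Two windows then suffice to estimate its sum.

> **Algorithm Two-Windows$(\beta,\ell)$**
> 1. Generate packets at rate $\beta$ for $\ell$ rounds, and forward for $3\ell$ more rounds.
> 2. Node $v$ records $Y_0=N_v(2\ell)$, $Y_1=N_v(3\ell)-N_v(2\ell)$ and $Y_2=N_v(4\ell)-N_v(3\ell)$.
> 3. It sets $\hat y_v=\big(Y_0+f(Y_1,Y_1-Y_2)\big)/(\beta\ell)$.

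Here $\theta=\ell/n$, $c_0=\gamma/(2A)$, and
$$f(Y,\Delta)=\frac{Y^2}{\max\{\Delta,\ c_0\theta Y\}},\qquad f(0,\Delta)=0.$$

### 6.2 Analyzing Two-Windows

*Proof of Theorem 3(a).* All implicit constants depend only on $A$ and $\gamma$. Set $\beta=c\epsilon$ and $\ell=\lceil C_1(n/\epsilon)^{3/4}\rceil$. We choose $c$ small, then $C_1$ large, and finally $C$ so large that $n$ is large and $\theta\le1$.

**The spectrum.** Let $\pi$ be the stationary distribution of $P$, and let $\lambda_1$ be the largest eigenvalue of $\tilde P$. A function $\phi$ that vanishes at $s$ satisfies $\mathrm{Var}_\pi\phi\ge\pi_s\mathrm E_\pi\phi^2$. This inequality and the test function $\mathbf 1_{V\setminus\{s\}}$ give
$$\frac\gamma{An}\le1-\lambda_1\le\frac A{n-1}.$$
By interlacing, all other eigenvalues of $\tilde P$ have modulus at most $1-\gamma$.

Let $\psi\ge0$ be the top unit eigenvector of the symmetrization of $\tilde P$, and let $k_0=\lceil\gamma^{-1}\ln n\rceil$. Then $\psi(v)^2\lambda_1^{2k_0}\le P^{2k_0}(v,v)=O(1/n)$, so $\psi(v)^2=O(1/n)$. Consequently
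$$\tilde P^k(z,v)=a(z,v)\lambda_1^k+O((1-\gamma)^k),\qquad0\le a(z,v)=O(1/n).\tag{3}$$
In particular $g(z,v)=O(1)$, so Lemma 2 applies when $c$ is small.

**The free counts.** Let $\bar Y_i$ be the expectation of the analogue of $Y_i$ in the free process. Put $\zeta=\lambda_1^\ell$, so that $1-\zeta\ge c_0\theta$. Define
$$\mu=\beta\sum_uJ_u\,a(u,v)\sum_{r=1}^\ell\ \sum_{t=2\ell+1}^{3\ell}\lambda_1^{t-r}=O(\beta n\theta^2).$$
By (3),
$$\bar Y_1=\mu+O(\beta),\qquad\bar Y_2=\zeta\mu+O(\beta),\qquad\beta\ell y_v=\bar Y_0+\frac\mu{1-\zeta}+O(\beta).$$
Moreover $f(\mu,(1-\zeta)\mu)=\mu/(1-\zeta)$. The function $f$ is continuous on $Y\ge0$, and its partial derivatives are bounded by $2/(c_0\theta)$ and $1/(c_0\theta)^2$. So it is $O(\theta^{-2})$-Lipschitz.

**Congestion.** Put $b_z=\sum_{i<4\ell}p_i(z)$ and $b'_z=\sum_{i<4\ell}\tilde P^i(z,v)$. For $t\le4\ell$, Lemma 2 with $m=1$ and the Markov property give
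$$\mathrm E[F_v(t)-N_v(t)]\le2\beta y_v+8\beta^2\sum_zb_z^2\,b'_z.$$
Split $b_z$ and $b'_z$ at $i=k_0$. By (3), the later terms sum to $O(\theta)$ for each $z$. The earlier terms sum to $O(1)$ for each $z$, and to $O(k_0)$ over all $z$; for $b'$ this uses reversibility. Hence $\sum_zb_z^2b_z'=O(n\theta^3+\log n)$.

**The total error.** Together with Lemma 1, this shows that $\mathrm E|Y_1-\mu|$ and $\mathrm E|Y_2-\zeta\mu|$ are $O(\mathcal E)$, where
$$\mathcal E=\theta\sqrt{\beta n}+\beta^2n\theta^3+\beta\log n.$$
Likewise $\mathrm E|Y_0-\bar Y_0|=O(\sqrt{\beta\ell}+\mathcal E)=O(\theta^{-2}\mathcal E)$. Therefore
$$\mathrm E|\hat y_v-y_v|=O\Big(\frac{\theta^{-2}\mathcal E}{\beta n\theta}\Big)=O\Big(\frac1{\sqrt{\beta n\theta^4}}+\beta+\frac{\log n}{n\theta^3}\Big).$$
The three terms are $O(\epsilon/(\sqrt c\,C_1^2))$, $O(c\epsilon)$ and $O(\epsilon/C_1^3)$. Our choice of constants makes their sum at most $\epsilon/3$. ∎

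### 6.3 The Lower Bound

*Proof of Theorem 3(b).* Put $n_0=n-3$ and $\delta=12\epsilon\le1$. The nodes are $u$, $s$, a relay $a$, and a clique $\mathcal C$ of size $n_0$. The edge $ua$ has weight $n_0$, and $a$ is joined to every clique node with weight $1$. The remaining weights are as follows.

| | Each edge from $\mathcal C$ to $s$ | Each edge inside $\mathcal C$ |
|---|---|---|
| First instance | $1+\delta$ | $1-\delta/(n_0-1)$ |
| Second instance | $1$ | $1$ |

Clique nodes have degree $n_0+1$ in both instances, and all degrees lie in $[n_0,2n_0]$. For large $n$ we have $P^2(z,v)\ge1/(3n_0)$ for all $z\in V$ and $v\in\mathcal C$. Doeblin's bound gives $\lambda^2\le2/3$ for every nontrivial eigenvalue, so both graphs are $(2,1/6)$-expanders. Their resistances are $(2+\frac1{1+\delta})/n_0$ and $3/n_0$, whose ratio is at most $1-2\epsilon$.

Let $T\le c\,n_0^{3/4}\epsilon^{-1/2}$ for a small absolute constant $c$, so that $T\le2cn_0$. We show that the divergence between the two views is less than $2/9$.

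Let $O_t$ be the number of packets sent from $\mathcal C$ to $a$ in round $t$. Fix the solver's random choices, and the coins with which $a$ chooses between $u$ and $\mathcal C$. The view of $u$ is then a function of $(O_t)$. The decision of $a$ to send a packet into $\mathcal C$ in round $t$ is a function of $O_1,\dots,O_{t-1}$. These functions are the same in both instances. Let $M_t\le T$ be the number of packets sent into $\mathcal C$ by $a$ before round $t$.

**Driving both instances with the same observations.** Let $Z_t$ and $Z'_t$ be the queue vectors on $\mathcal C$ at the start of round $t$ in the two instances. Let $K_t$ and $K'_t$ be their numbers of non-empty queues. For each round we draw the following auxiliary variables independently:

- a uniform ordering of $\mathcal C$;
- a uniform target in $\mathcal C$ for $a$, and a uniform target among the other clique nodes for each clique node;
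- coins numbered $1,\dots,n_0$, each showing *both* with probability $1/n_0$, *first only* with probability $\delta/n_0$, and *neither* otherwise.

Given $O_t$, in each instance the first $O_t$ non-empty nodes in the ordering send to $a$ (all of them, if there are fewer). If $Z_t\le Z'_t$, the remaining senders of the first instance are among those of the second. List the remaining senders with those of the first instance at the front. The $i$th coin says in which instances the packet of the $i$th sender goes to $s$. Every other packet goes to its sender's target.

This rule preserves $Z_t\le Z'_t$. It makes both vectors functions of the auxiliary variables and the observations.

Put $\alpha=1/(n_0+1)$. Let $\mathbb P$ draw $O_t$ from $\mathrm{Bin}(K_t,\alpha)$ given the past, and let $\mathbb P'$ draw it from $\mathrm{Bin}(K'_t,\alpha)$. Under $\mathbb P$, the pair $(Z,O)$ has the law of the first instance. Under $\mathbb P'$, the pair $(Z',O)$ has the law of the second.

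For $K\le K'$ we have $\binom Ko/\binom{K'}o\le(K/K')^o$. Hence, with $0/0=0$,
$$\mathrm{KL}\big(\mathrm{Bin}(K,\alpha)\,\|\,\mathrm{Bin}(K',\alpha)\big)\le\alpha K\ln\frac K{K'}-(K'-K)\ln(1-\alpha)\le\alpha\frac{(K'-K)^2}{K'}+2\alpha^2(K'-K).$$
The auxiliary variables have the same law under both measures. So the chain rule gives
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le\sum_{t\le T}\mathbb E\Big[\alpha\frac{(K'_t-K_t)^2}{K'_t}+2\alpha^2(K'_t-K_t)\Big],\tag{4}$$
where $\mathbb E$ is expectation under $\mathbb P$.

**The instances differ by few packets.** Let $\Sigma(m)$ count the coins numbered at most $m$, over all $T$ rounds, that show *first only*. It is binomial with mean $\mu m$, where $\mu=\delta T/n_0$. Under $\mathbb P$, both instances exchange the same numbers of packets with $a$. The first instance uses only coins numbered at most $M_t$ before round $t$. Therefore
$$K'_t-K_t\le\|Z'_t\|_1-\|Z_t\|_1\le\Sigma(M_t).$$
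Since $\mathbb E\,\Sigma(m)^2\le\mu^2m^2+\mu m$, splitting into dyadic ranges gives
$$\mathbb E\max_{1\le m\le T}\frac{\Sigma(m)^2}m\le\sum_{i\ge0:\,2^i\le T}2^{-i}\,\mathbb E\,\Sigma(2^{i+1})^2\le8\mu^2T+2\mu\log_2(2T).\tag{5}$$

To use this in (4), we need to know that the solver cannot keep the number of busy nodes small.

**Claim 2.** *If $c$ is small enough, then $\mathbb P[M_t=m,\ K_t<m/2]\le2e^{-m/10}$ for all $t\le T$ and $1\le m\le T$.*

To prove the claim, we consider the first instance and stop it before $M$ exceeds $m$. In each round at most $m$ packets are sent from or into $\mathcal C$. Given the past, their destinations are independent. Each leaves $\mathcal C$ with probability at most $3/n_0$, and lands on any given clique node with probability at most $1/n_0$. So the probability that at least $m/10$ packets have left is at most $(30eT/n_0)^{m/10}\le e^{-m/10}$.

If fewer have left and the event in the claim occurs, then a set $U$ of fewer than $m/2$ non-empty nodes holds at least $0.9m$ packets. For $z\in U$, let $\ell_z\ge1$ be the number of consecutive rounds, ending with round $t$, at whose start $z$ was non-empty. Node $z$ received exactly $Z_t(z)+\ell_z-1$ packets in rounds $t-\ell_z,\dots,t-1$.

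Fix $U$ and $(\ell_z)$, and let $X$ count all arrivals at these nodes in these rounds. Conditioning round by round gives $\mathbb E(n_0/m)^X\le\exp(\sum_z\ell_z)$. Thus
$$\mathbb P\Big[X\ge0.9m+\sum_z(\ell_z-1)\Big]\le\Big(\frac m{n_0}\Big)^{0.9m}\prod_{z\in U}e\Big(\frac{em}{n_0}\Big)^{\ell_z-1}.$$
Summing the product over $(\ell_z)$ gives at most $(2e)^{m/2}$. There are at most $(2en_0/m)^{m/2}$ choices of $U$. The total is at most $(2e)^m(m/n_0)^{0.4m}\le e^{-m}$, which proves the claim.

**Summing the divergence.** Let $m_0=\lceil n_0^{1/4}\rceil$. We bound $(K'_t-K_t)^2/K'_t$ in three cases:

- if $M_t\le m_0$, it is at most $\Sigma(m_0)$;
- if $M_t>m_0$ and $K_t\ge M_t/2$, it is at most $2\Sigma(M_t)^2/M_t$;
- otherwise it is at most $T$, and by Claim 2 this case has probability at most $2Te^{-m_0/10}$.

Now (4) and (5) give
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le\frac T{n_0}\Big(\mu m_0+16\mu^2T+4\mu\log_2(2T)+2T^2e^{-m_0/10}\Big)+\frac{2\mu T^2}{n_0^2}.$$
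We have $\mu T/n_0\le12c^2n_0^{-1/2}$ and $T\le2cn_0$. So every term is $o(1)$, uniformly in $\epsilon$, except
$$\frac{16\mu^2T^2}{n_0}=\frac{16\delta^2T^4}{n_0^3}\le2304c^4.$$
For small $c$ and large $n$ the divergence is less than $2/9$. The divergence between the two views of $u$ is no larger, so by Lemma 3 the solver is not $\epsilon$-accurate. ∎

## 7 Conclusion and Future Work

For effective resistance at fixed small error, we have determined the worst-case round complexity of queue-based solvers on general graphs, and that of local solvers on nearly regular expanders. In both cases it is attained by reading a counter before the hitting time has elapsed.

Two gaps remain when the error varies. The bounds of Theorem 2 can differ by a factor of order $\log\epsilon^{-1}$ when $H$ is close to $\Gamma/\epsilon^2$. The bounds of Theorem 3 differ by a factor $\epsilon^{-1/4}$, because our algorithm lowers the data rate to suppress congestion. An estimator that corrects for congestion might remove this loss. Our expander lower bound also uses a dense weighted graph and unlabeled packets, and it would be interesting to extend it to bounded degree or to labeled packets.

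## References

[1] A. C. Aitken. On Bernoulli's numerical solution of algebraic equations. *Proc. Roy. Soc. Edinburgh* 46, 1926.

[2] I. Anagnostides, C. Lenzen, B. Haeupler, G. Zuzic and T. Gouleakis. Almost universally optimal distributed Laplacian solvers via low-congestion shortcuts. arXiv:2109.05151.

[3] S. Apers and S. Piddock. Elfs, trees and quantum walks. arXiv:2211.16379.

[4] A. D. Barbour. Networks of queues and the method of stages. *Adv. Appl. Probab.* 8, 1976.

[5] L. Becchetti, V. Bonifaci and E. Natale. Pooling or sampling: collective dynamics for electrical flow estimation. *AAMAS*, 2018.

[6] A. Ben-Hamou, R. I. Oliveira and Y. Peres. Estimating graph parameters with random walks. *Math. Stat. Learn.* 1, 2018.

[7] I. Benjamini, G. Kozma, L. Lovász, D. Romik and G. Tardos. Waiting for a bat to fly by (in polynomial time). arXiv:math/0310435.

[8] D. Cai, X. Chen and P. Peng. Effective resistances in non-expander graphs. arXiv:2307.01218.

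[9] G. Cui, Z. Wei and M. Yang. Revisiting local push: faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076.

[10] P. Diaconis and W. Fulton. A growth model, a game, an algebra, Lagrange inversion, and characteristic classes. *Rend. Sem. Mat. Univ. Politec. Torino* 49, 1991.

[11] S. Forster, G. Goranci, Y. P. Liu, R. Peng, X. Sun and M. Ye. Minor sparsifiers and the distributed Laplacian paradigm. arXiv:2012.15675.

[12] I. A. Gillani and A. Bagchi. A distributed Laplacian solver and its applications to electrical flow and random spanning tree computation. arXiv:1905.04989.

[13] I. A. Gillani, A. Bagchi and P. Vyavahare. A stochastic process on a network with connections to Laplacian systems of equations. arXiv:1701.05296.

[14] M. Harchol-Balter and D. Wolfe. Bounding delays in packet-routing networks. *STOC*, 1995.

[15] D. P. Heyman and S. Stidham. The relation between customer and time averages in queues. *Oper. Res.* 28, 1980.

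[16] F. P. Kelly. *Reversibility and Stochastic Networks*. Wiley, 1979.

[17] R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[18] A. Orlitsky, A. T. Suresh and Y. Wu. Optimal prediction of the number of unseen species. *PNAS* 113, 2016.

[19] G. D. Stamoulis and J. N. Tsitsiklis. The efficiency of greedy routing in hypercubes and butterflies. *IEEE Trans. Commun.* 42, 1994.

[20] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47, 2019.

[21] D. A. Spielman and S.-H. Teng. Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems. *STOC*, 2004.
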